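# Discovering a manifold without assuming one: a dichotomy for isotropic latent metric models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Latent Metric Space model of Whiteley, Gray and Rubin-Delanchy explains why high-dimensional data concentrate around a homeomorphic copy $\mathcal M$ of a latent metric space. In that theory $\mathcal M$ is a manifold only if the latent space is assumed to be one. We remove this assumption. Suppose that the latent space is a compact length space, and that the mean correlation between nearby points depends only on their distance. We prove a dichotomy. If the random fields are not Lipschitz in mean square, then $\mathcal M$ contains no non-constant curve of finite length. If they are, then the Hausdorff dimension of $\mathcal M$ is an integer or infinite, and when it is finite $\mathcal M$ is a manifold outside a closed set of smaller dimension. When shortest paths can be prolonged, the dimension is automatically finite and $\mathcal M$ is a closed manifold. Without prolongation, two mean-square derivatives remove the exceptional set, and we construct examples showing that fewer than $3/2$ do not. Closed Riemannian manifolds are thereby characterised among metric spaces in statistical terms.

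## 1 Introduction

The manifold hypothesis [Fefferman et al., 2016] makes two claims: that data lie near some set, and that this set is a manifold. The second does not follow from the first. A letter Y, a fractal and a line attached to a surface all have low dimension, and none is a manifold [Jones and Lanners, 2026]. Methods which use tangent spaces, curvature or a single intrinsic dimension depend on the second claim.

Whiteley et al. [2022] sought a statistical explanation for the hypothesis, in which the manifold is a conclusion rather than a premise. They proved that principal component (PC) scores concentrate around a set $\mathcal M$ homeomorphic to a latent space $\mathcal Z$. But $\mathcal Z$ may be any compact metric space, and their geometric results begin by assuming that it is a differentiable manifold. Their theory therefore explains the first claim and assumes the second.

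We show that the second claim follows from a condition which those authors use for another purpose. To obtain isometry between $\mathcal M$ and $\mathcal Z$, they consider kernels which near the diagonal are functions of distance. That condition makes sense on any metric space, as does a Lipschitz bound on the fields. Neither mentions coordinates, derivatives or dimension. On a length space, the two together produce all three.

The letter Y shows the mechanism. It carries the kernel $e^{-d}$, whose fields are rough. An isotropic Lipschitz field would be stationary along each of the three routes through the centre, and hence differentiable in mean square along each. Its three outward derivatives would be non-zero and pairwise opposite, which is impossible. Our task is to turn this observation into a structure theorem for an arbitrary compact length space.

## 2 The Latent Metric Space model

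### 2.1 Model definition and assumptions

Let $(\mathcal Z,d)$ be a compact metric space. The data are
$$\mathbf Y_{ij}=X_j(Z_i)+\sigma\mathbf E_{ij},\qquad i\le n,\ j\le p.$$
The $Z_i$ are i.i.d. with full support, and the $X_j$ are independent square-integrable random fields. The noise matrix has independent columns of centred, uncorrelated, unit-variance entries. These three ingredients are independent of one another.

The mean correlation kernel and its Mercer feature map $\phi:\mathcal Z\to\ell_2$ satisfy
$$f(z,z'):=\frac1p\sum_{j}\mathbb E[X_j(z)X_j(z')]=\langle\phi(z),\phi(z')\rangle .$$
Put $\mathcal M:=\phi(\mathcal Z)$, and write $|\cdot|$ for the norm of $\ell_2$. Every continuous positive semi-definite kernel arises in this way, from i.i.d. Gaussian fields.

**A1.** *$f$ is continuous and $\phi$ is injective.*

**A2.** *$\mathcal Z$ has more than one point and is a length space: $d(z,z')$ is the infimum of the lengths of the curves from $z$ to $z'$.*

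**A3.** *There are $\rho>0$ and a function $G$ such that $f(z,z')=G(d(z,z'))$ whenever $d(z,z')<\rho$.*

A1 follows from the continuity and distinguishability assumptions of Whiteley et al. [2022], and makes $\phi$ a homeomorphism. Under A2 any two points are joined by a shortest path, which we always parameterise by arc length. Metric graphs, polyhedra and many fractals are length spaces. A3 concerns only the average over $j$, so individual fields need not be isotropic.

One part of our theorem also assumes that there are no dead ends.

**A4.** *For some $\rho'>0$, every shortest path of length less than $\rho'$ is the initial segment of a shortest path of length $\rho'$.*

### 2.2 The spectral measure

Take $\rho\le\operatorname{diam}\mathcal Z$ and extend $G$ evenly. Restricting $f$ to a shortest path shows that $G$ is continuous and positive definite on $(-\rho,\rho)$. By Krein [1940], every such function has a representation
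$$G(t)=\int\cos(\omega t)\,\nu(d\omega),\qquad|t|<\rho,$$
with $\nu$ a finite symmetric measure. Fix one and put $m_\alpha:=\int|\omega|^\alpha\,\nu(d\omega)$. By A1, $m_2>0$.

By Fatou's lemma, $m_2<\infty$ if and only if the fields are Lipschitz in mean square:
$$\frac1p\sum_j\mathbb E|X_j(z)-X_j(z')|^2\le C\,d(z,z')^2 .$$
More generally, $m_{2k}<\infty$ if and only if $G$ has $2k$ derivatives at $0$.

### 2.3 Manifold terminology

We call a subset of $\ell_2$ a *$k$-dimensional manifold with boundary* if the following holds at each of its points $x$. For some orthogonal projection $P$ of rank $k$, the map $y\mapsto P(y-x)$ is bi-Lipschitz from a neighbourhood of $x$ onto a neighbourhood of $0$, either in $\mathbb R^k$ or in the epigraph of a Lipschitz function. The inverse map is $C^1$ on the interior of this image. A *closed manifold* is a compact one with empty boundary.

## 3 Emergence of manifold structure

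**Theorem 1.** *Assume A1–A3 and let $D$ be the Hausdorff dimension of $\mathcal Z$.*

*If $m_2=\infty$, every non-constant curve in $\mathcal M$ has infinite length.*

*If $m_2<\infty$, then $\phi$ is an isometry from $(\mathcal Z,\sqrt{m_2}\,d)$ onto $\mathcal M$ with its geodesic distance, $D$ is an integer or infinite, and the following hold.*

*i) If $D<\infty$, there is a closed, nowhere dense set $\Sigma\subset\mathcal M$ of Hausdorff dimension at most $D-1$ such that each component of $\mathcal M\setminus\Sigma$ is a manifold with boundary.*

*ii) If A4 holds, then $D<\infty$ and $\mathcal M$ is a closed $D$-dimensional $C^1$ manifold.*

*iii) If $m_4<\infty$ and $D<\infty$, then $\mathcal M$ is a $D$-dimensional manifold with boundary, whose interior is $C^{1,1}$.*

*iv) If all moments of $\nu$ are finite and $D<\infty$, this interior is $C^\infty$.*

The proof is in section A of the appendix.

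#### The dimension $D$

A compact convex subset of $\ell_2$ with the Gaussian kernel satisfies A1–A3, so $D=\infty$ is possible. Part ii) says that only dead ends allow this.

#### The exceptional set $\Sigma$

It is natural to suspect that $\Sigma$ is an artefact of the proof. It is not.

**Proposition 2.** *For every $\alpha<3$ there is a model satisfying A1–A3, with $D=2$ and $m_\alpha<\infty$, in which $\mathcal Z$ is a segment attached to the tip of a two-dimensional horn. In particular $\mathcal M$ is not a manifold with boundary.*

The proof is in section B. Thus the hypothesis $m_4<\infty$ in iii) cannot be replaced by any moment condition of order below three.

#### Which manifolds arise

Isotropy does not restrict the manifold. This needs proof, because Euclidean covariance functions usually cease to be valid when evaluated at geodesic distances [Gneiting, 2013, Feragen et al., 2015].

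**Proposition 3.** *Every closed connected $C^\infty$ Riemannian manifold of positive dimension carries a model satisfying A1–A4 with $G\in C^\infty$.*

The proof is in section C. Combining it with parts ii) and iv) of theorem 1 gives a characterisation:

> *A compact metric space satisfying A2 and A4 is a smooth closed Riemannian manifold if and only if it carries a kernel satisfying A1 and A3 with $G\in C^\infty$.*

## 4 The tangent structure of $\mathcal M$

Throughout this section we assume A1–A3 and $m_2<\infty$. We rescale $\phi$ so that $m_2=1$, and identify $\mathcal Z$ with $\mathcal M$.

### 4.1 Shortest paths

**Lemma 4.** *If $m_{2k}<\infty$, every shortest path $\gamma$ is a $C^k$ curve in $\ell_2$ with $|\gamma^{(k)}|^2=m_{2k}$. There is a non-decreasing function $\epsilon$, with $\epsilon(0+)=0$, such that every shortest path satisfies $|\gamma'(t)-\gamma'(s)|\le\epsilon(|t-s|)$. If $m_4<\infty$ one can take $\epsilon(t)=\sqrt{m_4}\,t$.*

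*Proof.* On an interval shorter than $\rho$, the curve $\gamma$ has the same inner products as $t\mapsto e^{i\omega t}$ in $L_2(\nu)$, regarded as a real Hilbert space. The two curves therefore differ by a linear isometry. The claims hold for the second curve by dominated convergence. ∎

Consequently
$$|\gamma(t)-\gamma(0)-t\gamma'(0)|\le t\,\epsilon(t).\tag{1}$$
So $|x-y|\le d(x,y)$, and the ratio of the two tends to one uniformly as either tends to zero. Curves therefore have the same length in both metrics. This is the isometry asserted in theorem 1.

### 4.2 Tangent cones

Let $C_x$ be the closure of the set of vectors $a\gamma'(0)$, where $a\ge0$ and $\gamma$ is a shortest path starting at $x$. Let $T_x$ be its closed linear span, $P_x$ the orthogonal projection onto $T_x$, and $D(x):=\dim T_x\ge1$.

**Lemma 5.** *a) $v\in C_x$ if and only if there are points $y_h=x+hv+o(h)$ in $\mathcal M$ as $h\downarrow0$. The cone $C_x$ is convex.*

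*b) If $v\in C_x$, then $\operatorname{dist}(v,C_z)\to0$ as $z\to x$. Hence $D(\cdot)$ is lower semicontinuous.*

*Proof.* a) The set of $v$ with the stated property is closed and contains each $a\gamma'(0)$. For the converse, apply (1) to a shortest path from $x$ to $y_h$. If $y_h$ and $y_h'$ correspond to $v$ and $v'$, then by (1) the midpoint of a shortest path between them is $x+h(v+v')/2+o(h)$.

b) It suffices to treat $v=\gamma'(0)$. Fix a small $h$ and let $v_z$ be the initial direction of a shortest path from $z$ to $\gamma(h)$. Two applications of (1) give $\limsup_{z\to x}|v_z-v|\le2\epsilon(2h)$. Now let $h\to0$. ∎

### 4.3 An exact projection formula

The next identity says that projecting onto $T_x$ recovers directions of shortest paths without error. It holds even at singular points.

**Lemma 6.** *Let $\gamma$ be a shortest path from $x$ to $y$, of length $t<\rho$. Then*
$$P_xy=-G'(t)\,\gamma'(0).\tag{2}$$
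*Also $P_xx=0$.*

*Proof.* The last claim holds because $|\cdot|$ is constant on $\mathcal M$. Put $e=\gamma'(0)$. Take $v\in C_x$ and $y_h=x+hv+o(h)$, so that
$$G(d(y_h,y))=G(t)+h\langle v,y\rangle+o(h).$$
If $G'(t)=0$, this gives $\langle v,y\rangle=0$, as required. Otherwise put $q=-y/G'(t)$. Then
$$d(y_h,y)=t-h\langle v,q\rangle+o(h).$$

The triangle inequality gives $\langle v,q\rangle\le|v|$ on $C_x$, with equality at $v=e$. Apply this to $e+\delta v\in C_x$ and let $\delta\downarrow0$. We obtain $\langle v,q\rangle\le\langle v,e\rangle$.

For the reverse inequality, $d(y_h,y)\le d(y_h,\gamma(Rh))+t-Rh$ gives $-\langle v,q\rangle\le|v-Re|-R$. Letting $R\to\infty$ yields $\langle v,q\rangle\ge\langle v,e\rangle$. Thus $q-e\perp T_x$. ∎

**Relation to the literature.** Whiteley et al. [2022, Prop. 3] assume that $\mathcal Z$ is a manifold. Modell et al. [2025, Thm. 1] prove preservation of length on a general metric space when $G(t)=g(t^2)$ with $g\in C^2$ and $g'(0)<0$, but derive no local Euclidean structure. Work on helical immersions [Sakamoto, 1982] also starts from a manifold. Feragen et al. [2015] show that a geodesic space is flat if it supports the Gaussian kernel at every bandwidth. Theorem 1 uses a single, unspecified kernel, and only near the diagonal.

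Several ingredients are classical. Lemma 4 is the description of screw lines by von Neumann and Schoenberg [1941]. The route from convex tangent cones to parts i) and ii) follows the theory of sets of positive reach [Federer, 1959, Lytchak, 2005], although here the ambient dimension is infinite and the reach may be zero. Positive reach would not give iii), since a set of positive reach can change dimension. Parts ii) and iii) are analogous to the structure theorems for spaces with two-sided curvature bounds [Berestovskii and Nikolaev, 1993, Kapovitch and Lytchak, 2021], where those bounds are assumed. To our knowledge, theorem 1 and proposition 2 are new.

## 5 Discussion

### 5.1 Outline of the proof of theorem 1

Lemma 5 implies that $\mathcal M$ is a manifold with boundary wherever $D(\cdot)$ is finite and locally constant. The only possible singularity is therefore a jump in dimension. Under A4, every tangent direction is visible at a fixed scale, which excludes jumps.

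For iii) we contract a neighbourhood of $x$ along shortest paths. Formula (2) shows that distances shrink at the Euclidean rate, so no direction is lost on arrival at $x$. For iv) we use (2) to transfer smoothness along shortest paths to smoothness across them.

### 5.2 Principal component scores

The kernel typically has infinite rank, but finitely many principal components retain the manifold. Let $\pi_r$ be the projection onto the first $r$ coordinates, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the Mercer eigenvalues. The dimension-$r$ PC scores $\zeta_i$ are the coordinates of the rows of $\mathbf Y$ in the $r$ leading eigenvectors of $\mathbf Y^\top\mathbf Y$.

**Proposition 7.** *Assume the hypotheses of part ii) or iii) of theorem 1.*

*a) For every $\delta\in(0,1)$ and all large $r$, $|\pi_r(x-y)|\ge(1-\delta)|x-y|$ on $\mathcal M$. Thus $\pi_r$ embeds $\mathcal M$ in $\mathbb R^r$ and changes geodesic distances by a factor between $1-\delta$ and $1$.*

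*b) Suppose that $f$ does not depend on $p$, that $\sigma$ is fixed, that the fields and noise have uniformly bounded fourth moments, and that $\lambda_r>\lambda_{r+1}$. If $n\to\infty$ and $p/n\to\infty$, there are orthogonal matrices $\mathbf Q$ such that*
$$\max_{i\le n}|p^{-1/2}\mathbf Q\zeta_i-\pi_r\phi(Z_i)|\to0\quad\text{in probability}.$$

The proof, in section D, uses standard spectral approximation [cf. Koltchinskii and Giné, 2000]. Both claims of the manifold hypothesis now follow from assumptions which do not mention a manifold.

### 5.3 Squared distance kernels and finite rank

Suppose $G(t)=g(t^2)$ with $g\in C^2$, as in Whiteley et al. [2022] and Modell et al. [2025]. Then
$$\int(2-2\cos\omega t)^2\,\nu(d\omega)=6G(0)-8G(t)+2G(2t)=O(t^4),$$
so $m_4<\infty$. On a finite-dimensional length space, their kernel assumption therefore already implies manifold structure.

If $f$ has finite rank $r$, no regularity assumption is needed. The points $\gamma(0),\gamma(h),\dots,\gamma(rh)$ are linearly dependent, so $e^{i\omega h}$ takes at most $r$ values on the support of $\nu$, for every small $h$. Hence $\nu$ has finite support, $D\le r$, and parts iii) and iv) apply.

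### 5.4 Approximate isotropy

Parts i) and ii) use A3 only through the uniform $C^1$ bound in lemma 4. They remain true if A3 and $m_2<\infty$ are replaced by
$$|\phi(z)-\phi(z')|^2=d(z,z')^2+O(d(z,z')^{2+\delta})$$
for some $\delta\in(0,2)$. Indeed, the parallelogram law gives $|\gamma(t+h)-2\gamma(t)+\gamma(t-h)|=O(h^{1+\delta/2})$, so shortest paths are uniformly $C^{1,\delta/2}$.

### 5.5 Limitations

Some hypothesis like A2 is unavoidable, because every kernel with constant diagonal is a function of the distance $|\phi(z)-\phi(z')|$. Theorem 1 explains why the dimension is a finite integer, but not why it should be small. Finally, we have not located the exact threshold in iii). It lies between moments of order three and four, and we expect it to be three.

## A Proof and supporting results for theorem 1

If $m_2=\infty$, Fatou's lemma gives $(G(0)-G(t))/t^2\to\infty$ as $t\to0$. For any $L$, a sufficiently fine partition of a curve from $\phi(z)$ to $\phi(z')$ therefore has total chord length at least $L\,d(z,z')$. This proves the first assertion. From now on we use the conventions of section 4.

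### A.1 Charts

**Lemma 8.** *Let $v_1,\dots,v_k\in C_x$ be linearly independent, and let $\Pi$ be the orthogonal projection onto their span $W$. There are a non-empty open convex cone $\Gamma\subset W$ and a constant $A$ with the following property. For every $z\in\mathcal M$ near $x$ and every small $w\in\Gamma$, some $z'\in\mathcal M$ satisfies*
$$\Pi(z'-z)=w,\qquad|z'-z|\le2A|w|.$$
*If $C_z=T_z$ for all $z$, one can take $\Gamma=W$.*

*Proof.* Let $\Gamma$ be a narrow cone about $v_1+\dots+v_k$. By lemma 5, for $z$ near $x$ the convex cone $C_z$ contains a vector close to each $v_i$. So each $w\in\Gamma$ equals $\Pi v$ for some $v\in C_z$ with $|v|\le A|w|$. If $C_z$ is a linear space, this holds for all $w\in W$.

We now use the argument of Nagumo [1942]. Given $\delta>0$, consider those $s\in[0,1]$ for which some $z_s\in\mathcal M$ satisfies
$$|z_s-z|\le2A|w|s,\qquad|\Pi(z_s-z)-sw|\le\delta s .$$
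This set contains $0$, and it is closed because $\mathcal M$ is compact. If $s<1$ belongs to it, choose $v\in C_{z_s}$ as above. The points $z_s+hv+o(h)$ show that $s+h$ also belongs to it for small $h$. Hence it contains $1$. Let $\delta\to0$ and use compactness again. ∎

**Lemma 9.** *If $D(\cdot)$ is finite and constant near $x$, then near $x$ the set $\mathcal M$ is a $D(x)$-dimensional manifold with boundary. If also $C_z=T_z$ for all $z$, then $x$ is an interior point.*

*Proof.* By lemma 5, $\|(I-P_z)P_x\|\to0$ as $z\to x$. The ranks are equal and finite, so $\|P_z-P_x\|\to0$. The same applies at points near $x$.

For $y,y'$ near $x$, write $y'-y=\int\gamma'(s)\,ds$ along a shortest path. Since $\gamma'(s)\in T_{\gamma(s)}$, we get $|(I-P_x)(y'-y)|\le|y'-y|/2$. Thus $y\mapsto P_x(y-x)$ is bi-Lipschitz from a small closed ball onto a compact set $\Omega\subset T_x$.

Apply lemma 8 with $W=T_x$. It gives $u+w\in\Omega$ for all small $u\in\Omega$ and small $w\in\Gamma$. Near $0$, a closed set with this cone property is either the whole space or the epigraph of a Lipschitz function in the direction of the axis of $\Gamma$. If $\Gamma=T_x$, it is the whole space.

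Let $\psi$ be the inverse map. By (1), $z'-z=P_z(z'-z)+o(|z'-z|)$. Hence at an interior point $u$,
$$\partial\psi(u)=\big(P_x|_{T_{\psi(u)}}\big)^{-1},\tag{3}$$
which is continuous in $u$. ∎

### A.2 The dimension and part i)

By lemma 8, if $k\le D(x)$ then a projection of $\mathcal M$ contains an open subset of $\mathbb R^k$. Hence $D\ge\sup_xD(x)$.

Conversely, the set $\{x:D(x)\le k\}$ has Hausdorff dimension at most $k$. By (1), $|(I-P_x)(y-x)|\le|y-x|/4$ whenever $|y-x|$ is below some fixed $r_0$. By separability, the set can be covered by countably many pieces of diameter less than $r_0$, on each of which $\|P_x-P\|\le1/4$ for a single projection $P$ of rank at most $k$. This $P$ is bi-Lipschitz on the piece.

Thus $D=\sup_xD(x)$, which is an integer or infinite.

Suppose $D<\infty$, and let $\Sigma$ be the closed set of points at which $D(\cdot)$ is not locally constant. In any non-empty open set, the points where $D(\cdot)$ is largest form a non-empty open set, by lower semicontinuity. So $\Sigma$ is nowhere dense and is contained in $\{D(\cdot)\le D-1\}$. Lemma 9 completes the proof of i).

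### A.3 Part ii)

A short path leaving $x$ can be prolonged backwards through $x$, and the result is $C^1$. So the convex cone $C_x$ is symmetric, and $C_x=T_x$.

For small $h$, prolongation and (1) place every unit vector of $T_x$ within $\epsilon(h)$ of the compact set $(\mathcal M-x)/h$. The unit sphere of $T_x$ is therefore totally bounded, and $D(x)<\infty$.

Now let $r=d(x,y)$ be small and put $h=\sqrt r$. Let $\gamma$ be a shortest path from $y$, prolonged to length $h$. Then $\gamma'(0)$ is within $\epsilon(h)+r/h$ of $(\gamma(h)-x)/h$. By (1), that vector is within $(1+r/h)\,\epsilon(h+r)$ of $T_x$.

So $\|(I-P_x)P_y\|\to0$ as $r\to0$, and the same holds with $x$ and $y$ exchanged. Hence $D(\cdot)$ is constant, and lemma 9 applies at every point.

### A.4 Part iii)

Assume $m_4<\infty$, so that $G''(t)=-1+O(t^2)$ and $G'''(t)=O(t)$.

Let $\eta$ be a shortest path. Differentiating $P_{\eta(s)}\eta(s+t)=-G'(t)\eta'(s)$ twice at $t=0$ gives $\eta''(s)\perp T_{\eta(s)}$. If $d(x,\eta(s))\le R$, then by (1) the vector $x-\eta(s)$ is within $O(R^2)$ of $T_{\eta(s)}$. Since $\langle\eta,\eta''\rangle=G''(0)=-1$,
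$$\langle x,\eta''(s)\rangle=-1+O(R^2).\tag{4}$$

Take distinct $y,y'$ within a small distance $r$ of $x$, and fix shortest paths from $x$ to each. For $\lambda\in(0,1]$, let $z=z_\lambda$ be the point on the first path whose distance $t$ from $x$ satisfies $G'(t)=\lambda G'(d(x,y))$. Define $z'$ and $t'$ in the same way. Then $t,t'\le2\lambda r$. With a dot denoting $d/d\lambda$, formula (2) gives
$$P_xz=\lambda P_xy,\qquad\lambda\dot z=\frac{P_zx}{G''(t)},$$
and likewise for $z'$.

Let $\ell=d(z,z')$. While $\ell>0$, let $\eta$ be a shortest path from $z$ to $z'$. Differentiate $G(\ell)=\langle z,z'\rangle$ and apply (2) at both ends of $\eta$. This gives $\dot\ell=\langle\dot z',\eta'(\ell)\rangle-\langle\dot z,\eta'(0)\rangle$, so
$$\lambda\dot\ell=\frac{\langle x,\eta'(\ell)-\eta'(0)\rangle}{G''(t')}+\langle x,\eta'(0)\rangle\Big(\frac1{G''(t')}-\frac1{G''(t)}\Big).$$

By (4), the first term is $\ell\,(1+O(\lambda^2r^2))$. In the second term, $|\langle x,\eta'(0)\rangle|=|\langle x-z,\eta'(0)\rangle|\le t$, and the bracket is $O(\lambda r\ell)$ because $|t-t'|\le\ell$. Therefore
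$$\frac{d}{d\lambda}\log\frac{\ell}{\lambda}=O(\lambda r^2).$$

In particular $\ell$ does not vanish for any $\lambda>0$. As $\lambda\to0$ we have $z-x=\lambda P_xy+O(\lambda^2)$, so $\ell/\lambda\to|P_x(y-y')|$. Integrating gives $|P_x(y-y')|\ge e^{-Cr^2}|y-y'|$, and hence
$$|(I-P_x)(y-y')|\le C'r\,|y-y'|.\tag{5}$$

Let $d(x,z)<r$ and $v,v'\in C_z$. Apply (5) to the points $z+hv+o(h)$ and $z+hv'+o(h)$. The differences $v-v'$ are dense in $T_z$, so $\|(I-P_x)P_z\|\le C'r$. By symmetry, $x\mapsto P_x$ is Lipschitz. Thus $D(\cdot)$ is constant, lemma 9 applies everywhere, and (3) is Lipschitz.

### A.5 Part iv)

We trade smoothness along paths for smoothness across them, in the spirit of Journé [1988]. Write $C^s$ for the Hölder classes, reading an integer $s$ as $C^{s-1,1}$. By iii), the charts $\psi$ at interior points are $C^s$ with $s=2$. We show that $C^s$ implies $C^{s+1/2}$.

Fix an interior point $x$ with chart $\psi$, and a non-zero $a\in T_x$. The projection $P_{\psi(u)}$ and the unit vector $v(u)=\partial\psi(u)a/|\partial\psi(u)a|$ are $C^{s-1}$ functions of $u$. Consider the equation in $w$
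$$P_xP_{\psi(u)}\psi(w)=-G'(t)\,P_xv(u).$$
The $w$-derivative of its left side is close to the identity. For small $u$ and $0\le t\le t_0$ it therefore has a unique small solution $w(u,t)$, which is $C^{s-1}$ in $u$, uniformly in $t$.

Since $P_x$ is injective on $T_{\psi(u)}$, formula (2) shows that $\psi(w(u,t_0))$ lies at distance $t_0$ from $\psi(u)$ in direction $v(u)$. The intermediate points of a shortest path solve the equation for smaller $t$. So $\gamma_u(t):=\psi(w(u,t))$ is that shortest path.

By lemma 4, each $t$-derivative of $\gamma_u$ is bounded uniformly in $u$. For any $N$, a one-sided finite difference formula therefore gives
$$F_h(u):=h^{-2}\sum_{i=0}^{N+1}c_i\,\gamma_u(ih)=\gamma_u''(0)+O(h^N).$$
Thus $F_h-F_{h/2}$ is $O(h^N)$ in the supremum norm and $O(h^{-2})$ in $C^{s-1}$. For large $N$, interpolation makes its $C^{s-3/2}$ norm summable over dyadic $h$. Hence $u\mapsto\gamma_u''(0)$ is $C^{s-3/2}$.

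The Lipschitz map $\partial\psi$ is differentiable almost everywhere. At such points, differentiating $\gamma_u=\psi(P_x\gamma_u)$ twice gives
$$\partial^2\psi(u)[a,a]=|\partial\psi(u)a|^2\,\big(I-\partial\psi(u)P_x\big)\gamma_u''(0).$$
The right side is $C^{s-3/2}$. By polarisation, $\psi$ is $C^{s+1/2}$ near $0$. As $x$ was an arbitrary interior point, induction completes the proof of theorem 1. ∎

## B Proof of proposition 2

Fix $\alpha\in(2,3)$. We construct a model whose spectral measure has finite moments of every order below $\alpha$. We choose a large integer $\beta\ge5$ and then a small $T>0$. Constants $c,C$ may depend on $\alpha$ and $\beta$, but not on $T$. Exponents denoted $C_0$ are absolute constants.

### B.1 The latent space

Let
$$\mathcal Z=\{(t,y):|t|\le T,\ |y|\le\max(t,0)^\beta\}.$$
For $t>0$ put $\theta=y/t^\beta$ and measure length by $dt^2+t^{2\beta}d\theta^2$. On the segment $t\le0$ use ordinary length. This is a compact length space of dimension two, which is not a manifold with boundary at the origin.

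Write $x=(t,y)$, $x'=(t',y')$, $\tau=t-t'$ and $q=t'/t$. If $t\le0$ or $t'\le0$, then $d=|\tau|$. Otherwise $d$ equals the distance in the whole surface $\{t>0,\ \theta\in\mathbb R\}$, since truncating $\theta$ to $[-1,1]$ does not increase length. We use this to extend $d$. For $t,t'>0$ define the symmetric kernel
$$H(t,t')=\frac{(2\beta-1)\,q^{\beta-1}}{1+q+\dots+q^{2\beta-2}}.$$

**Lemma 10.** *a) Put $\eta=(\theta-\theta')\,t'^{\,\beta-1}$. There is a smooth function $\Psi$ on a rectangle $[0,2]\times[-\eta_0,\eta_0]$ such that, whenever $(q,\eta)$ lies in this rectangle,*
$$d^2=\tau^2+H\,(tt')^\beta(\theta-\theta')^2+t^2\eta^4\,\Psi(q,\eta).$$

*b) With $w(t)=2t/(1+t^2)$, the kernel $H(t,t')-c\,w(t)w(t')$ is positive semi-definite for some $c>0$.*

*Proof.* a) The map $(t,\theta)\mapsto(at,a^{1-\beta}\theta)$ multiplies lengths by $a$. So $d^2/t^2$ is a function of $(q,\eta)$, even in $\eta$. For $q\in[1/4,2]$ and $\eta=0$ the shortest path is unique, and it has no conjugate points because the curvature is negative. The function is therefore smooth nearby.

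For $q<1$, the geodesic with Clairaut constant $bt'^\beta$ gives
$$\eta=b\int_q^1\frac{v^{2\beta-2}\,dv}{\sqrt{1-b^2v^{2\beta}}},\qquad\frac dt=1-q+q\int_q^1\Big(\frac1{\sqrt{1-b^2v^{2\beta}}}-1\Big)\frac{dv}{v^2}.$$
For small $b$ this geodesic is shortest. Indeed, it is a gradient line of a function with unit gradient on the region where the first coordinate is at least $t'/2$, and a path leaving that region has length at least $\tau+t'$.

Both expressions are smooth down to $q=0$, and $\partial\eta/\partial b$ is bounded below for $q\le1/2$. This proves smoothness on the rectangle. Expanding to second order in $b$ gives the stated coefficient.

b) With $u=\log q$ and $\beta'=\beta-\frac12$, we have $H=2\beta'\sinh(u/2)/\sinh(\beta'u)$. Its Fourier transform is
$$\frac{2\pi\sin(\pi/2\beta')}{\cosh(\pi\xi/\beta')+\cos(\pi/2\beta')}\ge c\,e^{-\pi|\xi|/\beta'}.$$
Also $w(e^u)=\operatorname{sech}u$ has transform $\pi\operatorname{sech}(\pi\xi/2)$. The claim follows from the Cauchy–Schwarz inequality. ∎

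### B.2 The kernel

Choose a smooth $k$, vanishing on $[1,\infty)$, such that $k(|x|^2)$ is the convolution square of a non-negative radial bump on $\mathbb R^2$. With $h$ ranging over $1,\frac12,\frac14,\dots$, put
$$g(a)=\sum_hh^\alpha k(a/h^2),\qquad K=g(d^2),\qquad K_0=g(|x-x'|^2).$$
The spectral measure of $G(t)=g(t^2)$ has all moments of order below $\alpha$, and $g(a)<g(0)$ for $a>0$. It remains to show that $K$ is positive semi-definite.

For a finitely supported signed measure $\lambda$ on $\mathcal Z\subset\mathbb R^2$, write
$$K[\lambda]=\iint K\,d\lambda\,d\lambda,\qquad\|\lambda\|^2=\int(1+|\xi|)^{-\alpha-2}|\hat\lambda(\xi)|^2d\xi .$$
Taking Fourier transforms gives $K_0[\lambda]\ge c\|\lambda\|^2$.

The reflection $y\mapsto-y$ is an isometry, so even and odd measures can be treated separately. Odd measures live on $\{t>0\}$. We prove that, uniformly as $T\to0$,
$$|(K-K_0)[\lambda]|\le o(1)\|\lambda\|^2\ \ (\lambda\text{ even}),\qquad|(K-HK_0)[\lambda]|\le o(1)\|w\lambda\|^2\ \ (\lambda\text{ odd}).\tag{6}$$
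This suffices, since lemma 10 b) and the Schur product theorem give $(HK_0)[\lambda]\ge cK_0[w\lambda]$.

Let $\chi_s(t)=\chi_1(t/s)$, for dyadic $s$, be a smooth partition of unity on $(0,\infty)$, with $\chi_s$ supported in $[s/2,2s]$. Only $s\le2T$ are relevant. The *fine part* of $K$ is
$$\sum_s\sum_{h<s^4}h^\alpha\chi_s(t)\,k(d^2/h^2),$$
and the rest is its *coarse part*. Split $K_0$ in the same way.

### B.3 The fine parts

Fix $s$ and $h<s^4$. Insert smooth cut-offs restricting $y$ and $y'$ to $[-2s^4,2s^4]$. They equal one on the relevant part of $\mathcal Z$.

In the coordinates $(t,y)$ the metric is $dt^2+(dy-\beta y\,dt/t)^2$, which is Euclidean at $y=0$. The smooth function $d^2-|x-x'|^2$ is homogeneous of degree two and vanishes to second order on the diagonal. On the region concerned, $|x-x'|\le2h$, and its derivatives of order $j$ are $O(s^3h^{2-j})$. The same bounds hold for $h^2(H-1)$.

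Let $E$ be either $k(d^2/h^2)-k(|x-x'|^2/h^2)$ or $k(d^2/h^2)-Hk(|x-x'|^2/h^2)$, multiplied by $\chi_s$ and the cut-offs. Its derivatives of order $j$ are $O(s^3h^{-j})$. Schur's test, with up to three derivatives in each variable, gives
$$|E[\lambda]|\le Cs^3h^2\int(1+h|\xi|)^{-6}|\hat\lambda|^2d\xi .$$
Since $\alpha+2<6$, we have $\sum_hh^{\alpha+2}(1+h|\xi|)^{-6}\le C(1+|\xi|)^{-\alpha-2}$.

In the odd case we first divide $E$ by $w(t)w(t')$, which costs a factor $s^{-2}$. Summing over $s\le2T$, the fine parts satisfy (6) with $O(T)$ in place of $o(1)$.

### B.4 The coarse parts

We first identify two kinds of negligible kernel.

- *Type I:* $t^{2\beta}B(t,\theta,t')$ for $t>0$, and zero otherwise, or the transpose of such a kernel. The derivatives of $B$ up to order six are $O(t^{-C_0})$.
- *Type II:* $(tt')^{2\beta}B(t,\theta,t',\theta')$ for $t,t'>0$, and zero otherwise. The derivatives of $B$ up to order six are $O((tt')^{-C_0})$.

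The bounds are required for $|\theta|,|\theta'|\le2$ and $|t|,|t'|\le4T$.

To estimate these kernels, multiply by $\chi_s(t)$ and a cut-off in $\theta$. The support in $x$ then has area $O(s^{\beta+1})$, and each derivative in $x$ costs at most $Cs^{-\beta}$. Interpolate between orders $0$ and $3$. The variable $x$ then contributes, to the Sobolev norm of order $1+\alpha/2$, a factor at most
$$Cs^{2\beta-\beta(1+\alpha/2)+\beta/2-C_0}=Cs^{\beta(3-\alpha)/2-C_0}.$$
For type II, the variable $x'$ contributes a factor of the same form. For type I, a cut-off in $x'$ at scale $T$ costs at most $Cs^{-3}$.

Because $\alpha<3$, we can choose $\beta$ so large that these bounds are summable over dyadic scales, with sum $o(1)$. The tensor product Sobolev norm bounds the quadratic form. So both types are $o(1)\|\lambda\|^2$. Moreover, type II is preserved by division by $w(t)w(t')$.

The coarse parts of $K$ and $K_0$ are $\Gamma(d^2-\tau^2)$ and $\Gamma((y-y')^2)$, where
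$$\Gamma(a)=\sum_hh^\alpha\Big(1-\sum_{s:\,s^4>h}\chi_s(t)\Big)\,k\Big(\frac{\tau^2+a}{h^2}\Big),\qquad a\ge0 .$$
They agree if $t,t'\le0$. Otherwise only terms with $h\ge c\max(t,t')^4$ contribute. All the derivatives of $\Gamma$ in $(t,t',a)$ that we need are therefore $O(\max(t,t')^{-C_0})$.

For $t>0$, put $A(t,t')=Hq^\beta$ if $t'>0$ and $A(t,t')=0$ otherwise. This is a $C^6$ function of $q\in\mathbb R$ which, with its derivatives, is $O(1+|q|)$. Lemma 10 a) and Taylor's formula give
$$\Gamma(d^2-\tau^2)=\Gamma(0)+\Gamma'(0)\big[y^2A(t,t')+y'^2A(t',t)-2Hyy'\big]+\text{type II}.$$
Indeed, for $t'\le2t$ the remainder contains the factor
$$\eta^4=(tt')^{2\beta}(\theta-\theta')^4q^{2\beta}t'^{-4},$$
and the case $t\le2t'$ is symmetric. The two terms involving $A$ are even and of type I.

For the Euclidean kernel, Taylor's formula shows that the even part of $\Gamma((y-y')^2)$ is $\Gamma(0)$ plus terms of types I and II. Its odd part is
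$$-2\Gamma'(0)\,yy'+y^3y'B_1+yy'^3B_2,$$
where $B_1$ and $B_2$ satisfy the same kind of bounds as $\Gamma$. After multiplication by $H$, the last two terms are of type II, because $Hy^3y'=(tt')^{2\beta}\theta^3\theta'A(t',t)$.

Thus $\Gamma(0)$ cancels in the even case, and $-2\Gamma'(0)Hyy'$ cancels in the odd case. This proves (6), and with it proposition 2. ∎

## C Proof of proposition 3

Let $\Delta\ge0$ be the Laplacian. Let $\chi$ be a smooth non-increasing cut-off, equal to one near $0$ and supported below the squared injectivity radius. For $t\le1$ put
$$k_t(a)=(4\pi t)^{-D/2}\chi(a)e^{-a/4t}.$$
Let $K_t$ be the operator on $L_2$ with kernel $k_t(d^2)$, and put $R_t=K_t-e^{-t\Delta}$. We absorb the error $R_t$ at each scale by adding finer scales.

The usual heat parametrix calculation gives $(\partial_t+\Delta)k_t(d^2)=O(t^{-D/2}e^{-d^2/8t})$. Hence $\|R_t\|\le Ct$, by Duhamel's formula and Schur's test. Differentiating the kernel and using Schur's test again gives, for every $N$,
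$$\|(1+t\Delta)^NR_t(1+t\Delta)^N\|\le C_N .$$

Let $Q_0$ and $Q_m$, $m\ge1$, be the spectral projections of $t\Delta$ on $[0,1)$ and $[4^{m-1},4^m)$. The geometric mean of the two estimates gives $\|Q_mR_tQ_{m'}\|\le C_N'\sqrt t\,2^{-N(m+m')}$. So there is a positive sequence $(a_m)$, independent of $t$ and decaying faster than every geometric sequence, such that
$$|\langle R_tu,u\rangle|\le\sqrt t\sum_{m\ge0}a_m\|Q_mu\|^2 .$$

Take $t_j=4^{-j}t_0$, where $\sqrt{t_0}\le1/8$ and $\sqrt{t_0}\,a_0\le e^{-1}-1/4$. Let $\Pi_m$ denote $Q_m$ at $t=t_0$. Then
$$\langle K_{t_j}u,u\rangle\ge\tfrac14\|\Pi_ju\|^2-\tfrac18\,2^{-j}\sum_{m\ge1}a_m\|\Pi_{j+m}u\|^2 .$$
Define $c_0=1$ and $c_l=\sum_{j<l}2^{-j}c_ja_{l-j}$. Summing gives
$$\sum_jc_j\langle K_{t_j}u,u\rangle\ge\tfrac18\sum_lc_l\|\Pi_lu\|^2\ge0 .$$

The series $c(x)=\sum_lc_lx^l$ has positive radius of convergence and satisfies
$$c(x)=1+c(x/2)\sum_{m\ge1}a_mx^m .$$
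It is therefore entire, so $(c_l)$ decays faster than every geometric sequence. This justifies the summation above and shows that $g=\sum_jc_jk_{t_j}$ is $C^\infty$ on $[0,\infty)$.

Thus $g(d^2)$ is positive semi-definite. A1 holds because $g(a)<g(0)$ for $a>0$, and A4 holds because the injectivity radius is positive. ∎

## D Proof of proposition 7

a) The unit vectors of all the spaces $T_x$ form a compact set, since $P_x$ is continuous and of finite rank. By (1), the directions of short chords are uniformly close to this set. The directions of chords of length at least any fixed positive number also form a compact set. So the set of all chord directions is totally bounded, and $\pi_r\to I$ uniformly on it.

b) Let $\Phi:\ell_2\to\mathbb R^n$ have rows $\phi(Z_i)$, and put $\hat{\mathbf K}=p^{-1}\mathbf Y\mathbf Y^\top$. Conditional independence of the columns gives
$$\mathbb E\|\hat{\mathbf K}-\Phi\Phi^*-\sigma^2\mathbf I\|_F^2=O(n^2/p).$$
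Hence $\|\hat{\mathbf K}-\Phi\Phi^*\|=o_P(\sqrt n)$. By the law of large numbers, $n^{-1}\Phi^*\Phi\to S:=\operatorname{diag}(\lambda_k)$ in norm.

Let $\mathbf U$ and $\Lambda$ contain the $r$ leading eigenvectors and eigenvalues of $\hat{\mathbf K}$. By Weyl's inequality, $\Lambda/n\to\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Put $B=\Phi^*\mathbf U\Lambda^{-1/2}$. The scaled scores $p^{-1/2}\zeta_i$ are the rows of
$$\mathbf U\Lambda^{1/2}=\hat{\mathbf K}\mathbf U\Lambda^{-1/2}=\Phi B+o_P(1),$$
where the error is in operator norm, and hence uniform over rows.

The same estimates give $B^*B=\mathbf I_r+o_P(1)$ and $SB=B\Lambda/n+o_P(1)$. Since $\lambda_r>\lambda_{r+1}$, it follows that $(I-\pi_r)B=o_P(1)$. So $\pi_rB$ is within $o_P(1)$ of an orthogonal matrix $\mathbf Q$. As $\phi$ is bounded, the result follows. ∎
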